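\documentclass[11pt, reqno]{amsart}

\usepackage{amssymb}
\usepackage[T1]{fontenc}

\newtheorem{theo}{Theorem}
\newtheorem{Lemm}{Lemma}
\newtheorem{Coro}{Corollary}
\newtheorem{Propo}{Proposition}
\theoremstyle{definition}
\newtheorem{Rem}{Remark}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\esp}{\mathbb{E}}
\newcommand{\pb}{\mathbb{P}}
\newcommand{\rl}{\mathbb{R}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\bF}{\bar{F}}
\newcommand{\bD}{\bar{\Delta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\elaw}{\stackrel{d}{=}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{On the entropy power inequality for cumulative entropies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Cumulative residual entropy; Entropy power inequality; Hazard function; Log-concavity; Tsallis entropy}

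\subjclass[2020]{60E15; 62N05; 91G70; 94A17}

\begin{abstract}
We establish the sharp entropy power inequality for the cumulative residual entropy $\cE.$ Independent real random variables satisfy $\cE(X_1+\cdots+X_n)^2\ge\kappa^2\sum\cE(X_i)^2,$ where $\kappa\approx 0.9032$ is the value of $\cE$ at the standard Gaussian law, and $\kappa^2$ is the best constant not depending on $n.$ For independent $X$ and $Y$ we also prove $\cE(X+Y)^2\ge\cE(Y)^2+\frac{\pi}{4}\,\cE(X)^2,$ where $\pi/4$ is optimal. Both results come from minimizing the entropy of a sum of at least two independent terms with prescribed positive, finite entropies. We show that the minimizer exists, is unique up to translations, and has cumulative hazard functions which are both convex and log-concave. For the cumulative Tsallis entropy of index $s>-1,$ we show that an entropy power inequality with a positive constant not depending on $n$ holds if and only if $s>-1/2,$ and we compute the optimal constant in the limit of uniformly small summands.
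\end{abstract}

\maketitle

\section{Introduction and notations}

For a real random variable $X,$ write $\bF_X(x)=\pb[X>x]$ for the tail and $\Lambda_X=-\log\bF_X$ for the cumulative hazard function. The letters $\LL,\LL_1,\LL_2,\ldots$ stand for independent standard exponential random variables, $\N$ for a standard Gaussian and $\U$ for a uniform random variable on $(0,1).$ Derivatives of convex or concave functions are right derivatives. Our main object is the cumulative residual entropy
$$\cE(X)\;=\;-\int_\rl\bF_X(x)\log\bF_X(x)\,dx\;\in\;[0,\infty]$$
of Rao, Chen, Vemuri and Wang \cite{RCVW}, who proposed it as a substitute for the Shannon differential entropy $h(X)$ which does not require a density. It satisfies $\cE(aX+b)=a\,\cE(X)$ for $a>0$ and vanishes only on constants. The cumulative entropy of \cite{DCL} is $\cE(-X),$ and $\esp[X]+\cE(X)$ is a coherent risk measure \cite{HC}. More generally, the cumulative residual Tsallis entropy of index $s>-1$ is
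$$\bD_s(X)\;=\;\int_\rl\phi_s(\bF_X(x))\,dx\qquad\mbox{with}\qquad\phi_s(t)\;=\;\frac{t(1-t^s)}{s},$$
and $\bD_0=\cE$ by continuity. We refer to \cite{CLA, RS} and to the systematic study by Dulac and Simon \cite{DS}.

A central property of Shannon's entropy is the entropy power inequality
$$e^{2h(X_1+\cdots+X_n)}\;\ge\;e^{2h(X_1)}+\cdots+e^{2h(X_n)}$$
for independent summands, see \cite{Stam}. Since $\cE$ scales like $e^h,$ its counterpart should compare $\cE(X_1+\cdots+X_n)^2$ with $\sum\cE(X_i)^2.$ The standard lower bound for independent sums, which goes back to \cite{RCVW} for $s=0$ and follows for every $s>-1$ from Jensen's inequality and the concavity of $\phi_s,$ is
\begin{equation}
\label{Max}
\bD_s(X_1+\cdots+X_n)\;\ge\;\max_i\,\bD_s(X_i).
\end{equation}
It does not see any growth in $n.$ On the other hand, a literal copy of Shannon's inequality is ruled out by the results in Section 6 of \cite{DS}. It is shown there that $\cE(X)^2\le\Var X$ with equality for $\LL,$ and it is observed that the Gaussian value
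$$\kappa\;=\;\cE(\N)\;\approx\;0.9032$$
is smaller than one. Applying the central limit theorem to exponential summands, we see that no constant larger than $\kappa^2\approx 0.8158$ can be valid for all $n.$

A similar obstruction occurs for the R\'enyi and Tsallis differential entropies, whose maximizers under a variance constraint are not Gaussian either. In that setting, entropy power inequalities with a multiplicative loss were obtained in \cite{BC, RaS}, and a sharp one with a Gaussian summand in \cite{WY}. It was conjectured in \cite{WM} that the maximizers are the extremal summands, and this was disproved in \cite{JLPP} by a first variation argument. The difficulty in such problems is that no explicit extremal law is available.

In this paper we show that for $\cE$ the central limit theorem is the only obstruction. Namely, one has
\begin{equation}
\label{EPI}
\cE(X_1+\cdots+X_n)^2\;\ge\;\kappa^2\left(\cE(X_1)^2+\cdots+\cE(X_n)^2\right)
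\end{equation}
for all independent real random variables, with no assumption on their shape, moments or relative sizes. We also obtain the sharp form of \eqref{Max} in which one summand keeps its full weight: for independent $X$ and $Y,$
\begin{equation}
\label{Asym}
\cE(X+Y)^2\;\ge\;\cE(Y)^2\,+\,\frac{\pi}{4}\,\cE(X)^2.
\end{equation}
Changing signs gives the same two inequalities for the cumulative entropy. To the best of our knowledge, they are the first sharp entropy power inequalities for these two functionals.

In Section 2 we introduce the class of laws whose cumulative hazard function is convex and log-concave, and we check that it is stable under convolution. In Section 3 we find the extremal summands inside this class by a fixed point argument, see Theorem \ref{Ext}. They are not explicit, but their shape implies that it is always profitable to trade a small part of them for Gaussian noise. This leads in Section 4 to \eqref{EPI} and \eqref{Asym}, see Theorems \ref{Main} and \ref{Pi}. Section 5 contains a dual statement on couplings of exponential variables, and a version of \eqref{EPI} for square integrable random vectors. In Section 6 we turn to $\bD_s,$ for which we find the critical index $s=-1/2$ and the optimal constant for uniformly small summands, see Theorem \ref{Tsa}. For $s>-1/2$ and $s\neq0,$ we do not determine the optimal constant over all independent summands.

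\section{Exponential representations}

Every real random variable is distributed as $\varphi(\LL)$ for some non-decreasing $\varphi:(0,\infty)\to\rl,$ and $\Lambda_X(X)\elaw\LL$ if $X$ has no atoms. We begin with the description of $\cE(X)$ as the largest covariance between $X$ and an exponential variable. This is a form of the Hardy-Littlewood rearrangement inequality, and we include the proof because the case of equality will be needed.

\begin{Propo}
\label{Cov}
{\em (a)} If $\varphi$ is non-decreasing, then $\cE(\varphi(\LL))$ is finite if and only if $(1+\LL)\varphi(\LL)$ is integrable, and in this case $\cE(\varphi(\LL))=\esp[(\LL-1)\varphi(\LL)].$

{\em (b)} If $W\elaw\LL$ and $(1+W)X$ is integrable, then $\esp[(W-1)X]\le\cE(X).$ Equality implies that $X$ is a.s. a non-decreasing function of $W.$

{\em (c)} For $X,Y\in\cL_2,$ one has $|\cE(X)-\cE(Y)|\le\Vert X-Y\Vert_2.$
\end{Propo}

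\begin{proof}
If $(1+W)X$ is integrable, then Fubini's theorem and $\esp[W-1]=0$ give
$$\esp[(W-1)X]\;=\;\int_\rl\esp[(W-1)\mathbf{1}_{\{X>x\}}]\,dx.$$
Among events $A$ of probability $p,$ the quantity $\esp[(W-1)\mathbf{1}_A]$ is maximal exactly when $A=\{W>-\log p\}$ a.s., and the maximum is $-p\log p.$ This proves the inequality in (b) and the formula in (a). If equality holds in (b), then a.s. $\{X>x\}=\{W>\Lambda_X(x)\}$ for all $x$ in a countable dense set, so that $X$ is a non-decreasing function of $W.$

Suppose that $X=\varphi(\LL)$ has $\cE(X)<\infty.$ Then $X$ is integrable because $-t\log t\ge t(1-t).$ Moreover $\esp[\LL X_+]=\int_0^\infty\bF_X(1-\log\bF_X)\,dx$ is finite, and $\varphi$ is bounded from below on $[1,\infty).$ This completes (a). Finally, (c) follows from (a) and the Cauchy-Schwarz inequality, since the monotone coupling minimizes $\Vert X-Y\Vert_2.$
\end{proof}

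By (c), the functional $\cE$ is continuous under convergence in law with convergence of second moments.

Let $\cF$ be the set of non-constant, non-decreasing, concave functions $\varphi:(0,\infty)\to\rl$ such that $t\mapsto\varphi(e^t)$ is convex. For such a function $\varphi'$ is positive, and
\begin{equation}
\label{Mono}
\ell\;\mapsto\;\frac{1}{\varphi'(\ell)}\qquad\mbox{and}\qquad\ell\;\mapsto\;\ell\,\varphi'(\ell)\qquad\mbox{are both non-decreasing.}
\end{equation}
In particular $\varphi$ increases to $\infty.$ We write $X\in\KK$ if $X\elaw\varphi(\LL)$ with $\varphi\in\cF.$ Then $X$ has a positive density on $(\varphi(0+),\infty),$ the function $\Lambda_X$ is the inverse of $\varphi$ on this interval, and a change of variable yields
\begin{equation}
\label{Der}
\cE(X)\;=\;\esp[\LL\,\varphi'(\LL)].
\end{equation}
Taking inverses, we see that
$$X\in\KK\quad\Longleftrightarrow\quad\Lambda_X\mbox{ is finite, convex and log-concave on $\rl.$}$$
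The class $\KK$ is invariant under increasing affine maps, and it contains $\LL,\sqrt{\LL}$ and $\log\LL.$ For $a>0,$ set
$$\cF_a\;=\;\{\varphi\in\cF,\;\;\esp[\varphi(\LL)]=0\;\mbox{ and }\;\cE(\varphi(\LL))=a\}.$$

\begin{Propo}
\label{Comp}
The set $\cF_a$ is a non-empty convex compact subset of $L^2(e^{-\ell}d\ell).$ A sequence converges in $\cF_a$ if and only if it converges pointwise.
\end{Propo}

\begin{proof}
The set contains $a(\ell-1),$ and it is convex by Proposition \ref{Cov} (a). By \eqref{Mono},
$$\varphi'(1)\min(1,1/\ell)\;\le\;\varphi'(\ell)\;\le\;\varphi'(1)\max(1,1/\ell).$$
The first inequality and \eqref{Der} give $\varphi'(1)\le2a$ on $\cF_a.$ The second one and the centering then give $|\varphi(\ell)|\le Ca\,(1+\ell+|\log\ell|)$ for an absolute constant $C.$ Both claims follow from Helly's selection theorem and dominated convergence, all limits being concave and hence continuous.
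\end{proof}

The convexity of $\Lambda_X$ is the increasing failure rate property, which is well known to be preserved by convolution \cite{BMP}. To handle log-concavity we need an auxiliary inequality for the functional
$$H(u)\;=\;-\log\esp[e^{-u(\LL)}].$$
It resembles the multiplicative Pr\'ekopa-Leindler inequality, see e.g. \cite{Ball}, and the proof adapts the classical parametrization argument of \cite{HM}.

\begin{Lemm}
\label{PL}
Let $u,v,w:(0,\infty)\to[0,\infty)$ be continuous, with $u$ and $v$ non-increasing. If $w(\sqrt{xy})\ge\sqrt{u(x)v(y)}$ for all $x,y>0,$ then $H(w)\ge\sqrt{H(u)H(v)}.$
\end{Lemm}

\begin{proof}
Replacing $u(x)$ by $\min(u(x),(k-x)_+)$ with $k\to\infty,$ and similarly for $v,$ we may assume that $u$ and $v$ are bounded and vanish near infinity. We may also assume that $\alpha=H(u)$ and $\beta=H(v)$ are positive, and we set $\delta=\sqrt{\alpha\beta}.$ Write $\{u>0\}=(0,b)$ and
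$$U(x)\;=\;-\log\esp[e^{-u(x+\LL)}]\;=\;-x-\log\int_x^\infty e^{-t-u(t)}\,dt.$$
On $(0,b)$ we have $0<U<u$ and $U'=e^{U-u}-1<0,$ with $U(0)=\alpha$ and $U(b)=0.$ Hence the equation $U(x(r))=\alpha r$ defines a decreasing $\mathcal{C}^1$ function $x(r)$ on $(0,1)$ with $x(1-)=0.$ Define $y(r)$ in the same way from $v$ and $\beta.$ With $p=u(x)-\alpha r>0$ and $q=v(y)-\beta r>0,$ we have
$$|x'|\,(1-e^{-p})\;=\;\alpha\qquad\mbox{and}\qquad|y'|\,(1-e^{-q})\;=\;\beta.$$
The function $z=\sqrt{xy}$ decreases from some $z_0<\infty$ to $0.$ It satisfies
$$|z'|\;=\;\frac z2\left(\frac{|x'|}{x}+\frac{|y'|}{y}\right)\;\ge\;\sqrt{x'y'}\qquad\mbox{and}\qquad w(z)\;\ge\;\sqrt{(p+\alpha r)(q+\beta r)}\;\ge\;\sqrt{pq}+\delta r.$$
Since $p/(e^p-1)$ decreases, $\log(1-e^{-p})$ is a concave function of $\log p.$ Therefore
$$|z'|\,\big(1-e^{\delta r-w(z)}\big)\;\ge\;\sqrt{x'y'}\,\big(1-e^{-\sqrt{pq}}\big)\;\ge\;\sqrt{x'y'(1-e^{-p})(1-e^{-q})}\;=\;\delta,$$
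which can be rewritten as
$$|z'|\,e^{-z-w(z)}\;\le\;(|z'|-\delta)\,e^{-z-\delta r}\;=\;\frac{d}{dr}\,e^{-z-\delta r}.$$
Integrating over $(0,1)$ gives $\int_0^{z_0}e^{-t-w(t)}dt\le e^{-\delta}-e^{-z_0}.$ The integral over $(z_0,\infty)$ is at most $e^{-z_0},$ so that $e^{-H(w)}\le e^{-\delta}.$
\end{proof}

We will twice use Pr\'ekopa's theorem \cite{Pre}, which states that the marginals of a log-concave function are log-concave.

\begin{Propo}
\label{Stab}
If $X,Y\in\KK$ are independent, then $X+Y\in\KK.$ Moreover, one has $\N\in\KK.$
\end{Propo}

\begin{proof}
Write $Y\elaw\varphi(\LL)$ with $\varphi\in\cF,$ and set $u_x(\ell)=\Lambda_X(x-\varphi(\ell)).$ Then $\Lambda_{X+Y}(x)=H(u_x)$ is finite. Since $\varphi$ is concave, $u_x(\ell)$ is jointly convex in $(x,\ell),$ and $\Lambda_{X+Y}$ is convex by Pr\'ekopa's theorem. Next, the inequality $2\varphi(\sqrt{\ell m})\le\varphi(\ell)+\varphi(m)$ and the log-concavity of the non-decreasing function $\Lambda_X$ give
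$$u_{(x+y)/2}(\sqrt{\ell m})\;\ge\;\sqrt{u_x(\ell)\,u_y(m)}.$$
By Lemma \ref{PL}, the continuous function $\Lambda_{X+Y}$ is midpoint log-concave, hence log-concave. Finally, $\Lambda_\N$ is the pointwise limit of the cumulative hazard functions of $(\LL_1+\cdots+\LL_n-n)/\sqrt n\in\KK.$
\end{proof}

\section{Extremal summands}

In this section we fix $a_1,\ldots,a_n\in(0,\infty)$ and a random variable $Y$ independent of $(\LL_1,\ldots,\LL_n).$ We assume that
\begin{equation}
\label{Hyp}
\mbox{either}\quad Y\in\KK,\qquad\mbox{or}\quad Y=0\;\mbox{ and }\;n\ge2.
\end{equation}
To each $\varphi=(\varphi_1,\ldots,\varphi_n)\in\cF_{a_1}\times\cdots\times\cF_{a_n}$ we associate
$$X_i=\varphi_i(\LL_i),\qquad S=Y+X_1+\cdots+X_n,\qquad S_i=S-X_i\qquad\mbox{and}\qquad W=\Lambda_S(S).$$
Proposition \ref{Stab} shows that $S$ and the $S_i$ belong to $\KK.$ In particular $W\elaw\LL$ and $\cE(S)=\esp[(W-1)S].$ The next result minimizes the entropy of the sum when those of the summands are prescribed. We stress that the competitors in part (b) are arbitrary.

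\begin{theo}
\label{Ext}
Assume \eqref{Hyp}.

{\em (a)} There exist $\varphi\in\cF_{a_1}\times\cdots\times\cF_{a_n}$ and $\lambda_1,\ldots,\lambda_n\in(0,1]$ such that
\begin{equation}
\label{EL}
\esp[W-1\,|\,\LL_i]\;=\;\lambda_i\,(\LL_i-1),\qquad i=1,\ldots,n.
\end{equation}

{\em (b)} For this $\varphi,$ if $Y,\tilde X_1,\ldots,\tilde X_n$ are independent and $\cE(\tilde X_i)=a_i$ for all $i,$ then
$$\cE(Y+\tilde X_1+\cdots+\tilde X_n)\;\ge\;\cE(S).$$
Equality holds if and only if each $\tilde X_i$ has the law of $X_i$ up to translation.
\end{theo}

\begin{proof}
We first build a self-map of $\cF_{a_1}\times\cdots\times\cF_{a_n}.$ Given $\varphi,$ set
$$g_i(x)\;=\;\esp[\Lambda_S(x+S_i)],\qquad\mbox{so that}\qquad\esp[W\,|\,\LL_i]\;=\;g_i(X_i).$$
By independence we have $\bF_S(x+y)\ge\bF_{X_i}(x)\bF_{S_i}(y),$ whence
\begin{equation}
\label{Dom}
0\;\le\;\Lambda_S(x+S_i)\;\le\;\Lambda_{X_i}(x)+\Lambda_{S_i}(S_i)\qquad\mbox{with}\quad\Lambda_{S_i}(S_i)\elaw\LL.
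\end{equation}
Thus $g_i$ is finite. It is convex and non-decreasing, with limits $0$ at $-\infty$ and $\infty$ at $\infty.$ Writing $S_i\elaw\chi(\LL)$ with $\chi$ concave, we see that $(x,\ell)\mapsto\Lambda_S(x+\chi(\ell))\,e^{-\ell}$ is log-concave, and so is $g_i$ by Pr\'ekopa's theorem. Consequently, the inverse function $g_i^{-1}:(0,\infty)\to\rl$ belongs to $\cF.$

Let $\lambda_i$ be the standard deviation of $g_i(X_i).$ It is positive because $g_i(X_i)$ is unbounded, and it is at most one because $\Var W=1.$ The function
$$\psi_i(\ell)\;=\;g_i^{-1}(1-\lambda_i+\lambda_i\ell)$$
belongs to $\cF,$ since $t\mapsto\log(1-\lambda_i+\lambda_ie^t)$ is convex. We let $T_i\varphi$ be the unique element of $\cF_{a_i}$ of the form $\alpha\psi_i+\beta$ with $\alpha>0,$ and we set $T=(T_1,\ldots,T_n).$

Let us check that $T$ is continuous. If $\varphi^k\to\varphi,$ then with obvious notations $X_i^k,S_i^k$ and $S^k$ converge a.s. The limits have positive continuous tails, so that the cumulative hazard functions converge locally uniformly. Hence $\Lambda_{S^k}(x+S_i^k)\to\Lambda_S(x+S_i)$ a.s., and these variables are bounded in $\cL_2$ by \eqref{Dom}. It follows that $g_i^k\to g_i$ pointwise. Since $g_i$ increases strictly where it is positive, the inverses converge locally uniformly on $(0,\infty).$ Moreover $W^k\to W$ a.s., and in $\cL_2$ because all these variables have the same law. This gives $\lambda_i^k\to\lambda_i,$ and so $\psi_i^k\to\psi_i$ pointwise. Evaluating at $\ell=1$ and $\ell=2,$ we see that every limit point of $T_i\varphi^k$ in the compact set $\cF_{a_i}$ has the form $\alpha\psi_i+\beta$ with $\alpha>0,$ and hence equals $T_i\varphi.$

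By Proposition \ref{Comp} and Schauder's theorem, $T$ has a fixed point $\varphi.$ For this $\varphi,$ the continuous non-decreasing functions
$$u(\ell)\;=\;g_i(\varphi_i(\ell))\qquad\mbox{and}\qquad v(\ell)\;=\;g_i(\psi_i(\ell))\;=\;1-\lambda_i+\lambda_i\ell$$
are such that $u(\LL)$ and $v(\LL)$ both have mean $1$ and variance $\lambda_i^2.$ The difference $\varphi_i-\psi_i=(\alpha-1)\psi_i+\beta$ is monotone. If it has constant sign, then so has $u-v,$ and the equality of the means gives $u=v.$ Otherwise it changes sign at a single point $\ell_0,$ where $u(\ell_0)=v(\ell_0).$ The function
$$(u-v)\,(u+v-2v(\ell_0))$$
then has constant sign and zero mean, and its second factor vanishes only at $\ell_0.$ We get again $u=v,$ that is
\begin{equation}
\label{EL2}
g_i(\varphi_i(\ell))\;=\;1-\lambda_i+\lambda_i\ell,\qquad\ell>0.
\end{equation}
This proves (a).

For (b) we show slightly more. Let $\tilde Y\in\cL_2$ be any random variable defined on the same space and independent of $(\LL_1,\ldots,\LL_n).$ Given any $n$ laws with finite entropies, realize them as $\tilde X_i=\tilde\varphi_i(\LL_i)$ with $\tilde\varphi_i$ non-decreasing. By \eqref{EL} and Proposition \ref{Cov} (a), the variable $(1+W)\tilde X_i$ is integrable and $\esp[(W-1)\tilde X_i]=\lambda_i\,\cE(\tilde X_i).$ Proposition \ref{Cov} (b) now yields
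\begin{equation}
\label{Supp}
\cE(\tilde Y+\tilde X_1+\cdots+\tilde X_n)\;\ge\;\esp[(W-1)\tilde Y]\,+\,\sum_{i=1}^n\lambda_i\,\cE(\tilde X_i),
\end{equation}
with equality when $\tilde Y=Y$ and $\tilde X_i=X_i.$ The inequality in (b) follows.

If equality holds in (b), then $Y+\sum\tilde X_i=\Theta(S)$ a.s. for some non-decreasing $\Theta.$ By \eqref{Hyp}, the variable $S$ is a sum of at least two independent terms, each having a positive density on an interval. Almost everywhere on the product of these intervals, $\Theta(\sum x_j)$ is thus a sum of monotone functions of one coordinate. Taking a mixed second derivative in the sense of distributions gives $\Theta''=0.$ Each $\tilde X_i$ is therefore an affine function of $X_i,$ and the slope is one because the entropies agree.
\end{proof}

The role of the Fisher information will be played by the mean hazard rate
$$J(S)\;=\;\esp[\Lambda_S'(S)].$$
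The following estimate is the place where the two halves of \eqref{Mono} are used together.

\begin{Propo}
\label{Key}
For the extremal summands of Theorem \ref{Ext}, one has
$$\frac{\pi}{4\,\cE(S)}\;\le\;J(S)\;<\;\frac{\lambda_i}{a_i},\qquad i=1,\ldots,n.$$
\end{Propo}

\begin{proof}
Write $S\elaw\chi(\LL)$ with $\chi\in\cF.$ By \eqref{Der} and the Cauchy-Schwarz inequality,
$$\cE(S)\,J(S)\;=\;\esp[\LL\chi'(\LL)]\;\esp[1/\chi'(\LL)]\;\ge\;\esp[\sqrt{\LL}]^2\;=\;\frac{\pi}{4}\cdot$$
Next, convexity and dominated convergence give $g_i'(x)=\esp[\Lambda_S'(x+S_i)],$ so that $J(S)=\esp[g_i'(X_i)].$ Differentiating \eqref{EL2}, we find $g_i'(X_i)=\lambda_i/\varphi_i'(\LL_i).$ By \eqref{Mono} and Chebyshev's association inequality,
$$a_i\,J(S)\;=\;\lambda_i\,\esp[\LL\varphi_i'(\LL)]\;\esp[1/\varphi_i'(\LL)]\;\le\;\lambda_i\,\esp[\LL]\;=\;\lambda_i.$$
Equality would force either $\ell\varphi_i'(\ell)$ or $\varphi_i'(\ell)$ to be constant.

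In the first case $\varphi_i(0+)=-\infty,$ and \eqref{EL2} gives $\lambda_i=1.$ Comparing variances in \eqref{EL}, we get $W=\LL_i.$ Then $S_i$ is a function of $\LL_i,$ which is impossible since it is non-constant and independent of $\LL_i.$

In the second case $g_i$ is affine on the half-line $(\min X_i,\infty).$ Since $g_i$ is an average of translates of the convex function $\Lambda_S,$ the latter must be affine on the whole support of $S.$ Hence $S$ is, like $X_i,$ an increasing affine image of $\LL.$ This contradicts
$$\pb[S\le\min S+\eps]\;\le\;\pb[X_i\le\min X_i+\eps]\;\pb[S_i\le\min S_i+\eps]\;=\;o(\eps)$$
as $\eps\to0.$
\end{proof}

\begin{Rem}
The last argument shows that the extremal summands are never exponential, although $\LL$ maximizes $\cE$ for a given variance. This parallels the result of \cite{JLPP} for R\'enyi entropies. Equation \eqref{EL} is the Euler-Lagrange equation of our problem. It suffices for global minimality because $\cE(S)$ is a convex function of the quantile functions of the summands, whereas the constraints are linear.
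\end{Rem}

\section{Two sharp entropy power inequalities}

We now prove \eqref{EPI} in a stronger form. In the presence of any background noise from $\KK,$ the entropy of the sum decreases when every summand $X_i$ is replaced by a Gaussian variable with standard deviation $\cE(X_i).$ As in Stam's proof \cite{Stam} of the classical inequality, we differentiate along a Gaussian perturbation. Here the summands are optimized afresh at each time.

\begin{theo}
\label{Main}
Let $Y,\N,X_1,\ldots,X_n$ be independent, with $Y=0$ or $Y\in\KK,$ and suppose that $\rho^2=\sum\cE(X_i)^2\in(0,\infty).$ Then
\begin{equation}
\label{Repl}
\cE(Y+X_1+\cdots+X_n)\;>\;\cE(Y+\rho\,\N).
\end{equation}
For given $Y$ and $\rho,$ the right-hand side is the infimum of the left-hand side over all $n$ and all $X_i.$ In particular, \eqref{EPI} holds for all independent real random variables, and $\kappa^2$ is the largest constant valid for every $n.$
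\end{theo}

\begin{proof}
Discarding constant summands, we may assume that all $a_i=\cE(X_i)$ are positive. For $t\in[0,\pi/2],$ set $Y_t=Y+(\rho\sin t)\,\N$ and
$$M(t)\;=\;\min\Big\{\cE\Big(Y_t+\cos t\,\sum_{i=1}^n\varphi_i(\LL_i)\Big),\;\;\varphi_i\in\cF_{a_i}\Big\},$$
where the $\LL_i$ are independent of $(Y,\N).$ By Propositions \ref{Cov} (c) and \ref{Comp}, the function $M$ is Lipschitz. One has $M(\pi/2)=\cE(Y+\rho\,\N).$

Fix $t\in(0,\pi/2).$ Then $Y_t\in\KK$ by Proposition \ref{Stab}. We apply Theorem \ref{Ext} to $Y_t$ and to the numbers $a_i\cos t,$ which produces $S,W$ and $\lambda_1,\ldots,\lambda_n.$ For $u\in[0,\pi/2],$ define
$$m_t(u)\;=\;\esp[(W-1)Y]\,+\,\rho\,\esp[W\N]\,\sin u\,+\,\Big(\sum_{i=1}^n\lambda_ia_i\Big)\cos u.$$
Inequality \eqref{Supp} with $\tilde Y=Y_u$ shows that
\begin{equation}
\label{Touch}
M\,\ge\,m_t,\qquad M(t)\,=\,m_t(t)\qquad\mbox{and}\qquad\cE(Y+X_1+\cdots+X_n)\,\ge\,m_t(0).
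\end{equation}
Since $W=\Lambda_S(S)$ and $J(S)<\infty,$ Gaussian integration by parts gives $\esp[W\N]=\rho\,J(S)\sin t.$ By Proposition \ref{Key},
$$m_t'(t)\;=\;\sin t\,\sum_{i=1}^na_i\,\big(J(S)\,a_i\cos t-\lambda_i\big)\;<\;0.$$
By \eqref{Touch} we have $M'(t)=m_t'(t)$ wherever $M$ is differentiable, and therefore $M(0)>M(\pi/2).$ Finally, the bound $|m_t'|\le C=\rho+\sum a_i$ and \eqref{Touch} give
$$\cE(Y+X_1+\cdots+X_n)\;\ge\;M(t)-Ct.$$
Letting $t\to0$ proves \eqref{Repl}.

The choice $X_i=\rho\,(\LL_i-1)/\sqrt n$ has $\sum\cE(X_i)^2=\rho^2.$ By the central limit theorem and Proposition \ref{Cov} (c), the left-hand side of \eqref{Repl} then converges to the right-hand side as $n\to\infty.$ The last statement is the case $Y=0,$ since \eqref{EPI} is trivial for $\rho=0$ and follows from \eqref{Max} for $\rho=\infty.$
\end{proof}

Using both inequalities of Proposition \ref{Key}, we next find the exact minimal gain produced by one additional summand. Here $Y$ is arbitrary.

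\begin{theo}
\label{Pi}
For all independent real random variables $X$ and $Y,$ one has
$$\cE(X+Y)^2\;\ge\;\cE(Y)^2\,+\,\frac{\pi}{4}\,\cE(X)^2,$$
and $\pi/4$ cannot be replaced by a larger constant.
\end{theo}

\begin{proof}
By \eqref{Max} we may assume that $a=\cE(X)$ and $b=\cE(Y)$ lie in $(0,\infty).$ The function
$$M(t)\;=\;\min\{\cE(t\varphi_1(\LL_1)+\varphi_2(\LL_2)),\;\;\varphi_1\in\cF_1,\;\varphi_2\in\cF_b\}$$
is Lipschitz on $[0,\infty)$ with $M(0)=b,$ and Theorem \ref{Ext} gives $\cE(X+Y)\ge M(a).$ For $t>0,$ apply Theorem \ref{Ext} to the pair $(t,b),$ with no background noise. By \eqref{Supp} we have $M(u)\ge\lambda_1u+\lambda_2b$ for all $u\ge0,$ and both sides equal $\cE(S)$ at $u=t.$ If $M$ is differentiable at $t,$ then Proposition \ref{Key} gives
$$M'(t)\;=\;\lambda_1\;\ge\;t\,J(S)\;\ge\;\frac{\pi t}{4M(t)}\cdot$$
Integrating, we obtain $M(a)^2\ge b^2+\pi a^2/4.$

For the optimality, take $Y=\sqrt{\LL_1}$ and $X=t(\LL_2-1).$ Then $\Lambda_Y(x)=x_+^2,$ $\cE(Y)=\sqrt\pi/4$ and $\cE(X)=t.$ The concavity of $\phi_0(p)=-p\log p$ gives
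$$\phi_0(\bF_{X+Y})-\phi_0(\bF_Y)\;\le\;(\Lambda_Y-1)\,(\bF_{X+Y}-\bF_Y).$$
Integrating over $\rl,$ and using $\esp[X]=0$ and Taylor's formula, we get
$$\cE(X+Y)-\cE(Y)\;\le\;\frac13\,\esp[(X+Y)_+^3-Y^3]\;=\;t^2\,\esp[Y]+O(t^3)\;=\;\frac{\sqrt\pi}{2}\,t^2+O(t^3).$$
Hence $\cE(X+Y)^2\le\cE(Y)^2+\pi t^2/4+O(t^3)$ as $t\to0.$
\end{proof}

\begin{Rem}
(a) Iterating Theorem \ref{Pi} yields \eqref{EPI} only with the constant $\pi/4\approx0.7854.$ The gap with $\kappa^2$ reflects the fact that Theorem \ref{Pi} is saturated near the Rayleigh variable $\sqrt{\LL},$ whereas the sums saturating \eqref{EPI} are nearly Gaussian.

(b) For the coherent risk measure $\nu(X)=\esp[X]+\cE(X)$ and independent risks with finite entropies, Theorem \ref{Main} reads
$$\nu(X_1+\cdots+X_n)\;\ge\;\sum_{i=1}^n\esp[X_i]\,+\,\kappa\,\Big(\sum_{i=1}^n(\nu(X_i)-\esp[X_i])^2\Big)^{1/2}.$$
Thus, whatever the individual laws, the risk loading of the portfolio is at least $90.3\%$ of the figure given by square root aggregation.
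\end{Rem}

\section{Couplings and random vectors}

Let $\cC_n$ be the set of all $\lambda\in[0,\infty)^n$ for which there is a joint law of $(W,\LL_1,\ldots,\LL_n)$ such that $W\elaw\LL$ and \eqref{EL} holds. In other words, we ask for one exponential variable having prescribed linear regressions on $n$ independent ones. By Bessel's inequality, the Euclidean norm must satisfy $|\lambda|\le1.$ The following dual form of Theorem \ref{Main} gives a converse.

\begin{Coro}
\label{Coup}
Every $\lambda\in[0,\infty)^n$ with $|\lambda|\le\kappa$ belongs to $\cC_n,$ and $\kappa$ is the largest radius for which this holds for all $n.$
\end{Coro}

\begin{proof}
Mixing joint laws shows that $\cC_n$ is convex. It is compact, because the marginals are fixed and \eqref{EL}, tested against bounded continuous functions of $\LL_i,$ passes to weak limits. Replacing $\LL_i$ by an independent copy shows that $\cC_n$ is stable under setting a coordinate to zero. In particular $\cC_1=[0,1],$ and we assume $n\ge2.$

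The support function $\omega(a)=\max\{\langle a,\mu\rangle,\;\mu\in\cC_n\}$ satisfies $\omega(a)=\omega(a_+),$ where $a_+$ is the coordinatewise positive part. If all $a_i>0,$ the vector $\lambda^*\in\cC_n$ given by Theorem \ref{Ext} for $Y=0$ has $\langle a,\lambda^*\rangle=\cE(S)\ge\kappa|a|.$ By continuity, $\omega(a)\ge\kappa|a_+|$ for all $a\in\rl^n.$ If $\lambda\ge0$ and $|\lambda|\le\kappa,$ then $\langle a,\lambda\rangle\le\kappa|a_+|\le\omega(a)$ for all $a,$ whence $\lambda\in\cC_n.$ Conversely, the proof of \eqref{Supp} applies to any element of $\cC_n,$ so that a larger radius would improve the constant in \eqref{EPI}.
\end{proof}

Proposition \ref{Cov} suggests defining, for a square integrable random vector $X$ in $\rl^d,$
$$\cE_d(X)\;=\;\sup\;\sum_{k=1}^d\esp[(W^k-1)X^k],$$
where the supremum is over all couplings of $X$ with a vector $(W^1,\ldots,W^d)$ of independent standard exponential variables. This is a maximal correlation functional in the sense of \cite{Ru, EGH}. It equals $\cE$ for $d=1,$ and for $d\ge2$ it is not the multivariate entropy of \cite{RCVW}. It satisfies \eqref{EPI} with no loss in the dimension.

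\begin{Coro}
For independent square integrable random vectors in $\rl^d,$ one has
$$\cE_d(X_1+\cdots+X_n)^2\;\ge\;\kappa^2\left(\cE_d(X_1)^2+\cdots+\cE_d(X_n)^2\right).$$
For each $d,$ the constant $\kappa^2$ is the best one not depending on $n.$
\end{Coro}

\begin{proof}
Couple each $X_i$ with a vector $(\LL_i^1,\ldots,\LL_i^d)$ of independent exponential variables, these $n$ couplings being independent. Fix $\lambda\in\cC_n$ and a corresponding joint law. For each $k,$ use fresh randomness to draw $W^k$ from the conditional law of $W$ given the values $(\LL_1^k,\ldots,\LL_n^k).$ The $W^k$ are independent and exponential. Since the $\LL_j^k$ with $j\ne i$ are independent of $(X_i,\LL_i^k),$ we have $\esp[W^k-1\,|\,X_i,\LL_i^k]=\lambda_i(\LL_i^k-1).$ Optimizing over the couplings gives $\cE_d(\sum X_i)\ge\sum\lambda_i\,\cE_d(X_i),$ and we conclude by Corollary \ref{Coup}. Vectors carried by the first axis show the optimality.
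\end{proof}

\section{Cumulative Tsallis entropies}

We finally consider an arbitrary index $s>-1.$ For $\eps\in(0,1],$ let $c_s(\eps)$ be the infimum of $\bD_s(X_1+\cdots+X_n)^2$ over all $n$ and all independent summands such that
$$\sum_{i=1}^n\bD_s(X_i)^2\;=\;1\qquad\mbox{and}\qquad\max_i\,\bD_s(X_i)\;\le\;\eps.$$
Thus $c_s(1)$ is the best constant in the entropy power inequality for $\bD_s,$ and the proof of Theorem \ref{Main} shows that $c_0(\eps)=\kappa^2$ for every $\eps.$ The next result relies on a truncation argument in the spirit of the Rosenthal type inequalities of \cite{JS}.

\begin{theo}
\label{Tsa}
Let $s>-1.$ One has $c_s(1)>0$ if and only if $s>-1/2.$ Moreover,
$$\lim_{\eps\to0}c_s(\eps)\;=\;(2s+1)_+\,\bD_s(\N)^2.$$
\end{theo}

\begin{proof}
We start with two observations. First, the variable $Z=\phi_s'(\U)$ is centered, and $\bD_s(f(Z))=\esp[Zf(Z)]$ for every bounded non-decreasing $f,$ by the computation of Proposition \ref{Cov}. The Cauchy-Schwarz inequality and the truncations of $Z$ then give
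\begin{equation}
\label{Range}
\sup\left\{\frac{\bD_s(X)^2}{\Var X},\;\;X\mbox{ bounded and non-constant}\right\}\;=\;\esp[Z^2]\;=\;\frac{1}{(2s+1)_+}\cdot
\end{equation}
For $s>-1/2$ this is the bound in Section 6 of \cite{DS}. Second, if the $X_i$ are independent and integrable and the $f_i$ are non-decreasing and $1$-Lipschitz, then
\begin{equation}
\label{Contr}
\bD_s\Big(\sum f_i(X_i)\Big)\;\le\;\bD_s\Big(\sum X_i\Big).
\end{equation}
Indeed, after centering, $f_i(X_i)$ is smaller than $X_i$ in the convex order, and this order is preserved by independent sums, see Chapter 3 in \cite{SS}. It remains to note that the formula $\phi_s(t)=\int_0^1(\min(t,u)-tu)\,|\phi_s''(u)|\,du$ leads to
$$\bD_s(X)\;=\;\int_0^1\inf_{c\in\rl}\big\{cu+\esp[(X-\esp[X]-c)_+]\big\}\,|\phi_s''(u)|\,du,$$
which is monotone in the convex order. Observe also that $\bD_s(X)<\infty$ implies that $X$ is integrable.

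If the $X_i$ are independent copies of a bounded $X,$ then the central limit theorem, with the domination provided by Hoeffding's inequality, gives
$$\frac1n\,\bD_s(X_1+\cdots+X_n)^2\;\longrightarrow\;\bD_s(\N)^2\,\Var X.$$
By \eqref{Range}, we get $c_s(\eps)\le(2s+1)_+\,\bD_s(\N)^2$ for every $\eps.$ This settles the case $s\le-1/2.$

Suppose now $s>-1/2.$ Fix $p\in(1,2)$ with $p(1+s)>1,$ and fix $\eta\in(0,1/2).$ Below, $C$ denotes finite constants depending only on $s,p$ and $\eta.$ Consider summands as in the definition of $c_s(\eps),$ translated so that their medians are zero. In view of the upper bound just proved, we may assume $\bD_s(\sum X_i)\le C.$ Let $\xi_i=\max(-\eta,\min(X_i,\eta))$ and $v=\sum\Var\xi_i.$ We claim that
\begin{equation}
\label{Claim}
v\;\ge\;(1-\eta)^2\,(2s+1)
\end{equation}
as soon as $\eps$ is small enough in terms of $s,p$ and $\eta.$

To prove this we may assume $v\le2s+1.$ Since $\xi_i$ has median zero we have $\esp[\xi_i^2]\le2\Var\xi_i,$ so that
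$$\sum_{i=1}^n\pb[|X_i|\ge\eta]\;\le\;K\;=\;\frac{2(2s+1)}{\eta^2}\cdot$$
Set $V=\sum(X_i-\eta)_+$ and, for $x>0,$ set $t_i=\bF_{X_i}(\eta+x)$ and $u=\bF_V(x).$ Then
$$t_i\;\le\;u\;\le\;1-4^{-K}\qquad\mbox{and}\qquad u\;\ge\;1-e^{-\sum t_i}\;\ge\;\frac{\sum t_i}{1+K},$$
where the upper bound on $u$ comes from $\pb[V=0]=\prod(1-\bF_{X_i}(\eta))$ and $1-t\ge4^{-t}$ on $[0,1/2].$ The function $\phi_s(t)^p/t$ is continuous and positive on $(0,1).$ It increases near zero, because $t\phi_s'(t)/\phi_s(t)\to\min(1,1+s)>1/p.$ Hence $u\,\phi_s(t_i)^p\le C\,t_i\,\phi_s(u)^p,$ and summing over $i$ gives $\sum\phi_s(t_i)^p\le C\phi_s(u)^p.$ By Minkowski's inequality and \eqref{Contr},
$$\Big(\sum_{i=1}^n\Big(\int_\eta^\infty\phi_s(\bF_{X_i}(x))\,dx\Big)^p\Big)^{1/p}\;\le\;C\,\bD_s(V)\;\le\;C.$$
The same argument, applied to $-X_i$ and to the kernel $\phi_s(1-t)\sim t,$ bounds the integrals over $(-\infty,-\eta).$ The numbers $r_i=\bD_s(X_i)-\bD_s(\xi_i)\in[0,\eps]$ thus satisfy $\sum r_i^p\le C,$ and therefore $\sum r_i^2\le C\eps^{2-p}\le\eta^2$ for small $\eps.$ The triangle inequality gives $\sum\bD_s(\xi_i)^2\ge(1-\eta)^2,$ and \eqref{Claim} follows from \eqref{Range}.

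By \eqref{Claim} and the Berry-Esseen theorem, the distribution function of $\sum(\xi_i-\esp[\xi_i])/\sqrt v$ is uniformly within $O(\eta)$ of that of $\N.$ Letting $\eps\to0$ and then $\eta\to0,$ we deduce from \eqref{Contr}, \eqref{Claim} and Fatou's lemma that
$$\lim_{\eps\to0}c_s(\eps)\;\ge\;(2s+1)\,\bD_s(\N)^2.$$
Finally, \eqref{Max} gives $c_s(1)\ge\min(\eps^2,c_s(\eps)),$ which is positive for small $\eps.$
\end{proof}

\begin{Rem}
It is natural to ask for which other indices $s>-1/2$ one has $c_s(1)=(2s+1)\,\bD_s(\N)^2,$ as is the case for $s=0.$ The analogue of \eqref{EL}, with $Z$ in place of $\LL-1,$ is still sufficient for minimality. However, the invariance of $\KK$ and the association argument in Proposition \ref{Key} use the exponential law, and we have not extended them to $s\neq0.$
\end{Rem}

\end{document}
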